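# A Dynamic Programming Algorithm for the Fused Lasso on Graphs of Bounded Treewidth in O(N log log\* N) Time

Claude

*Autonomous unpublished manuscript*

We give an exact, deterministic algorithm for the Fused Lasso Signal Approximator (FLSA) on graphs of fixed treewidth. The edge penalties are arbitrary and may include order constraints. The loss is a sum of $N$ convex terms, each with a bounded number of quadratic pieces. The algorithm uses $O(N\log\log^*N)$ real operations in the worst case, where $\log^*$ is the iterated logarithm. The best published bound we know for trees is $O(N\log N)$, even for squared error. A variant uses $O(N+n\log^{(i)}n)$ operations on $n$ vertices, for any fixed number $i$ of nested logarithms. Both bounds extend to piecewise exponential family losses when the associated scalar equations can be solved at unit cost.

**Key Words:** Isotonic regression; Message passing; Prune and search; Total variation denoising; Tree decomposition.

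## 1. INTRODUCTION

Let $G=(V,E)$ be a graph with $n$ vertices, and attach the $k$th of $N$ loss terms to a vertex $v(k)$. Every vertex carries at least one term, which may be zero. We seek the vector that minimizes

$$\sum_{k=1}^N e_k(\beta_{v(k)})+\sum_{(u,v)}\lambda_{uv}(\beta_u-\beta_v)_+ , \tag{1}$$

where $(u,v)$ ranges over ordered pairs of adjacent vertices and $\lambda_{uv}\in[0,\infty]$. Squared error with equal penalties gives the FLSA of Friedman et al. (2007), whose sparsity penalty can be included among the $e_k$. An infinite penalty imposes $\beta_u\le\beta_v$, so (1) also covers isotonic regression.

On a chain, Johnson (2013) showed that the back-pointers of the Viterbi recursion are clamps. This gives an $O(N)$ algorithm for squared error and for several exponential families. For squared error, the taut string method of Davies and Kovac (2001) is also linear.

Kolmogorov, Pock, and Rolínek (2016) extended the recursion to piecewise quadratic losses on trees, at a cost of $O(N\log N)$; see also Kuthe and Rahmann (2020). Isotonic regression on trees has the same bound (Pardalos and Xue 1999; Stout 2013). For piecewise linear losses on a chain, Kolmogorov et al. obtained $O(N\log\log N)$. They also showed that computing every back-pointer in that case is as hard as sorting.

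We treat all graphs of treewidth at most a fixed $w$. These include trees, cycles, series-parallel graphs, grids with a bounded number of rows, and sequences fused at several bounded lags. We make three assumptions.

* **(a)** Each parameter ranges over a closed interval $\Omega$, possibly unbounded. Each $e_k:\Omega\to(-\infty,\infty]$ is convex, continuous, and finite in the interior. Criterion (1) has a coordinatewise least minimizer. This holds whenever the set of minimizers is nonempty and bounded.
* **(b)** Each $e_k$ has a bounded number of pieces. On each piece it is a constant plus a linear combination of fixed functions $f_1(b)=b,f_2,\dots,f_R$, which are continuously differentiable in the interior of $\Omega$.
* **(c)** Real arithmetic, comparisons, array accesses, and evaluations of $f_i'$ have unit cost. So does finding $\sup\{z\in J:g(z)<0\}$ when $g$ is a combination of the $f_i'$ that is nondecreasing on an interval $J$.

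The last operation is the one used in Johnson's algorithm. For piecewise quadratic losses, such as weighted squared, absolute, quantile, and Huber losses, it requires only arithmetic. Constants in $O(\cdot)$ depend on $w$, $R$, and the number of pieces per term. They do not depend on the data or the penalties.

Under these assumptions we solve (1) in $O(N\log\log^*N)$ operations. The algorithm divides the graph into small clusters, finds the solution on their boundaries, and recurses. Working with blocks follows Kolmogorov et al., and repeated clustering is a standard route to $\log^*$ bounds (see, e.g., Berendsohn and Sokołowski 2026).

The difficulty is to find the boundary values in linear time. We cannot afford to sort the knots of each cluster, or to evaluate each cluster at every threshold of a global search. Instead, each cluster is evaluated at a threshold of its own. We show that these mismatched evaluations always certify some comparison with the true solution (Lemma 4). We then show that refining a cluster only after such a comparison has linear total cost (Lemma 5).

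Section 2 derives the recursion and states the main result. Section 3 computes the boundary values. Section 4 completes the analysis, and Section 5 concludes.

## 2. THE DYNAMIC PROGRAMMING ALGORITHM

On a general graph a message depends on several parameters. We keep messages univariate by working with level sets, as in Hochbaum (2001) and Chambolle (2005). Throughout, thresholds $z$ and $t$ lie in the interior of $\Omega$, and the supremum of an empty set is the left end of $\Omega$.

A *factor* with *scope* $S\subseteq V$ is a table of functions $\phi(z,A)$, indexed by $A\subseteq S$, with two properties. First, each entry is right-continuous and is a combination of the $f_i'$ between consecutive *knots*. Second,

$$\phi(z,A\cup A')+\phi(z',A\cap A')\le\phi(z,A)+\phi(z',A')\qquad\text{for } z\le z'. \tag{2}$$

A factor is stored as a sorted array of knots and coefficients. For any set $A$, we write $\phi(z,A)$ for $\phi(z,A\cap S)$.

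The terms of (1) give the factors

$$e_k'(z)\,1\{v(k)\in A\}\qquad\text{and}\qquad\lambda_{uv}\,1\{u\in A,\ v\notin A\}, \tag{3}$$

where $e_k'$ is the right derivative. We represent an infinite penalty by a formal constant $M$ larger than every real number. Table values are then pairs, compared lexicographically, and their differences are well defined.

Given a collection of factors, let $\mathcal E(z,A)$ be their sum and let $A(z)$ be the smallest minimizer of $\mathcal E(z,\cdot)$. The *solution* of the collection is $\hat\beta_v=\sup\{z:v\in A(z)\}$. The next lemma collects standard facts (see also Topkis 1978).

**Lemma 1.** *The set $A(z)$ exists and equals $\{v:\hat\beta_v>z\}$. For the factors (3), $\hat\beta$ is the least minimizer of (1). Each of the following operations produces factors and preserves the solution on the remaining variables:*

1. *replacing two factors by their sum;*
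2. *eliminating, by minimization, a variable that occurs in only one factor;*
3. *substituting a known value $\hat\beta_u$, that is, placing $u$ in $A$ exactly when $z<\hat\beta_u$.*

Elimination has a simple back-pointer, which generalizes Theorem 1 of Johnson (2013). Both statements are proved in the Appendix.

**Theorem 1.** *Suppose that $u$ occurs only in the factor $\phi$, whose scope is $S\cup\{u\}$ with $u\notin S$. For $A\subseteq S$, let*

$$b_A=\sup\{z:\phi(z,A\cup\{u\})<\phi(z,A)\}.$$

*Eliminating $u$ creates no knots other than the points $b_A$, and*

$$\hat\beta_u=\max_{A\subseteq S}\Big(b_A\wedge\min_{v\in A}\hat\beta_v\Big), \tag{4}$$

*where an empty minimum is $+\infty$.*

When $S=\{v\}$, Equation (4) is the clamp $b_\emptyset\vee(b_{\{v\}}\wedge\hat\beta_v)$. For a scope of bounded size, all the $b_A$ can be found in one scan of the knots.

A *factor tree* is a tree of maximum degree three with a factor at each node. We require that the nodes containing any given variable form a connected set of at least two nodes, and that adjacent nodes share at most $w+1$ variables. Every scope then has size at most

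$$s=3(w+1).$$

To put (3) in this form, compute a tree decomposition of width $w$ with $O(n)$ bags, which takes linear time (Bodlaender 1996). Assign each edge term to a bag containing its ends. For each vertex $v$, attach to a bag containing $v$ a path with one node for each of its loss terms. Duplicate bags to make all degrees at most three. The result has $O(n)$ bag nodes, $O(N)$ nodes in total, and $O(1)$ knots per node.

To *merge* adjacent nodes, we add their factors and eliminate the variables that occur nowhere else. Call an edge *eligible* if one of its ends has degree at most two. Merging along it preserves the degree bound.

A tree with $T\ge2$ nodes has at most $T/2-1$ nodes of degree three, and hence at least $T/2$ eligible edges. Each eligible edge meets at most three others. A greedy matching of eligible edges therefore has size at least $T/8$. A *round* merges all pairs in this matching.

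**Lemma 2.** *Consider a factor tree with $T$ nodes and $K$ knots in total. Each round costs $O(T+K)$. After $j$ rounds there are at most $\max\{1,(7/8)^jT\}$ nodes, each representing at most $2^j$ original nodes. In particular, the solution can be found in $O((T+K)\log 2T)$ operations.*

*Proof.* A merge combines two sorted arrays and performs a bounded number of eliminations. By Theorem 1 it adds $O(1)$ knots, so there are always $O(T+K)$ knots. The counts follow from the size of the matching. Once a single node remains, every variable has been eliminated, and we apply (4) in reverse order. ∎

Lemma 2 solves (1) in $O(N\log N)$ operations. Our main result shows that almost all of its rounds can be avoided. Write $\log^{(i)}$ for the $i$-fold logarithm and $\log^*N$ for the least $i$ with $\log^{(i)}N\le1$. Logarithms have base two and are read as at least one in running times.

**Theorem 2.** *Let $G$ have treewidth at most a fixed $w$, and assume (a)–(c). The least minimizer of (1) can be computed deterministically in*

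$$O(N\log\log^*N)$$

*operations. For each fixed $i\ge1$, it can also be computed in $O(N+n\log^{(i)}n)$ operations.*

## 3. LAZY MESSAGES

Partition a factor tree into $m$ connected *clusters*, each with at most three edges leaving it. The *boundary* $\partial C$ of a cluster $C$ consists of its variables that also occur in another cluster, so $|\partial C|\le s$. Its *message* $\phi_C$ is the sum of its factors with all other variables eliminated. By Lemma 1, the messages are factors whose solution is $\hat\beta$ restricted to the boundary variables. In this section, $\mathcal E$ denotes their sum.

**Proposition 1.** *Suppose the tree has $T$ nodes, and each factor has at most $2^\kappa$ knots, where $\kappa\ge1$. Suppose that knots and pieces can be accessed by rank in constant time. Then $\hat\beta_v$ can be found for all boundary variables in*

$$O\big(\kappa^{s+2}\,(T+m(\log 2m)^{s+3})\big)$$

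*operations.*

The proof occupies the rest of this section. It never constructs a whole message.

### 3.1 A Search Tree for Each Cluster

For each cluster $C$ we define a binary tree of intervals, called *slabs*. The root is the interior of $\Omega$. Each slab $\sigma$ carries a *description*: a tree of factors, valid on $\sigma$, whose sum gives $\phi_C$ after elimination. The root starts with $C$ itself, and a child starts with its parent's description.

Variables in $\partial C$ are never eliminated, so scopes in a description have size at most $2s$. Only knots strictly inside $\sigma$ are counted. Algorithm 1 is a prune-and-search step in the manner of Megiddo (1983); Fernández-Baca and Slutzki (1997) use related searches on graphs of bounded treewidth.

**Algorithm 1** Preparing a slab $\sigma$.

1. Restrict each factor to $\sigma$ by finding the relevant range of its array.
2. Compute the matching of Section 2, and merge those pairs in which neither factor has a knot. Repeat this line while there are no knots and more than one node.
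3. If there are no knots, declare $\sigma$ *terminal* and stop. The one remaining factor is $\phi_C$ on $\sigma$.
4. Take the median knot of each factor that has knots, weighted by its number of knots. Let the *test point* $z_\sigma$ be the weighted median of these.
5. Compute and store the table $\phi_C(z_\sigma,\cdot)$.

The children of a nonterminal slab are $\sigma\cap(-\infty,z_\sigma)$ and $\sigma\cap[z_\sigma,\infty)$. To *split* $\sigma$ is to prepare both children. Initially only the roots are prepared.

**Lemma 3.** *Let $|C|$ be the number of nodes in $C$. The slab tree of $C$ has height $O(\kappa+\log|C|)$. Preparing its root costs $O(\kappa|C|)$. For a constant $\theta<1$, splitting a slab at depth $d$ costs*

$$O\big(\kappa|C|\min\{1,2^\kappa\theta^d\}\big).$$

*Proof.* Suppose that after Line 1 the description has $p$ nodes and $B$ knots. Line 1 costs $O(\kappa p)$. Line 2 costs $O(p)$, because it is repeated only after a full round. Line 4 uses linear-time selection (Blum et al. 1973). Line 5 evaluates each factor by binary search and then eliminates variables numerically from the leaves inward. Preparation thus costs $O(\kappa p)$.

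Let the integer $c\ge1$ bound the number of knots created by one merge, and put $\Phi=2c(p-1)+B$. Each merge lowers $\Phi$ by at least $c$. At most $B$ matched pairs contain a knot, so the number $\mu$ of merges satisfies $\mu+B\ge(p-1)/8$.

After merging there are still at least $B$ knots. At least a quarter of them are $\le z_\sigma$, and at least a quarter are $\ge z_\sigma$. In passing to either child, $\Phi$ therefore falls by at least

$$c\mu+\frac B4\ \ge\ \frac{\mu+B}8+\frac B8\ \ge\ \frac{p-1}{64}+\frac B8\ \ge\ \frac{\Phi}{128c}.$$

Take $\theta=1-1/(128c)$. At the root, $\Phi=O(2^\kappa|C|)$. A nonterminal slab has $\Phi\ge1$ and $p\le\min\{|C|,2\Phi\}$. The claims follow. ∎

Let $h=O(\kappa+\log T)$, with $h\ge1$, bound the heights of all slab trees.

### 3.2 Comparing the Solution With a Threshold

For each boundary variable $v$ we record the strongest facts of the forms $\hat\beta_v>z$ and $\hat\beta_v\le z$ established so far. We call $v$ *decided at $t$* if these facts determine whether $\hat\beta_v>t$.

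Fix $t$. Let $U$ be the set of undecided variables, and let $H$ be the set of variables known to exceed $t$. For each cluster $C$ whose boundary meets $U$, let $\sigma_C$ be its prepared, unsplit slab containing $t$. Set $z_C=t$ if this slab is terminal, and $z_C=z_{\sigma_C}$ otherwise. In both cases $\phi_C(z_C,\cdot)$ is available in constant time. Define

$$F(A)=\sum_{C:\,\partial C\cap U\ne\emptyset}\phi_C(z_C,A\cup H),\qquad A\subseteq U. \tag{5}$$

By (2), $F$ is submodular, so it has a smallest minimizer. The terms of $F$ use different thresholds, and this minimizer need not be a level set of $\hat\beta$. It nevertheless gives valid bounds.

**Lemma 4.** *Let $A$ be the smallest minimizer of $F$. Put*

$$t^-=\min\big(\{t\}\cup\{z_C:\partial C\cap A\ne\emptyset\}\big),\qquad t^+=\max\big(\{t\}\cup\{z_C:\partial C\cap(U\setminus A)\ne\emptyset\}\big).$$

*Then $\hat\beta_v>t^-$ for all $v\in A$, and $\hat\beta_v\le t^+$ for all $v\in U\setminus A$.*

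*Proof.* Let $X$ be the set of boundary variables with $\hat\beta_v>t^-$. It contains $H$. Suppose that $D=A\setminus X$ is nonempty. If $\partial C$ meets $D$, then $t^-\le z_C$. Applying (2) to $X$ and $A\cup H$ gives

$$\phi_C(t^-,X\cup D)-\phi_C(t^-,X)\le\phi_C(z_C,A\cup H)-\phi_C(z_C,(A\setminus D)\cup H).$$

The other clusters are unaffected by adding or removing $D$. Summing yields

$$\mathcal E(t^-,X\cup D)-\mathcal E(t^-,X)\le F(A)-F(A\setminus D)<0.$$

This is impossible, since $X$ minimizes $\mathcal E(t^-,\cdot)$.

Now let $X$ be the set of boundary variables with $\hat\beta_v>t^+$, so that $X\subseteq H\cup U$. Suppose that $D=(X\cap U)\setminus A$ is nonempty. If $\partial C$ meets $D$, then $z_C\le t^+$. Applying (2) to $A\cup H$ and $X$, and summing over these clusters, gives

$$F(A\cup D)-F(A)\le\mathcal E(t^+,X)-\mathcal E(t^+,X\setminus D).$$

The left side is nonnegative. The right side is negative, because $X$ is the smallest minimizer of $\mathcal E(t^+,\cdot)$. This is again a contradiction. ∎

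With a single variable, Lemma 4 reduces to a familiar rule for selection from several lists: probe each list, and discard part of the list with the lowest or the highest probe (compare Frederickson and Johnson 1982). Algorithm 2 applies the general rule repeatedly.

**Algorithm 2** Deciding every boundary variable at $t$.

While $U\ne\emptyset$, let $A$ be the smallest minimizer of the current function (5), and take one of the following steps.

1. If $A\neq\emptyset$, choose a pair $(C,v)$ with $v\in\partial C\cap A$ and $z_C$ as small as possible.
   * If $z_C\ge t$, record $\hat\beta_v>t$.
   * Otherwise, record $\hat\beta_v>z_C$ and split $\sigma_C$ *on behalf of* $v$.
2. If $A=\emptyset$, choose a pair $(C,v)$ with $v\in\partial C\cap U$ and $z_C$ as large as possible.
   * If $z_C\le t$, record $\hat\beta_v\le t$.
   * Otherwise, record $\hat\beta_v\le z_C$ and split $\sigma_C$ on behalf of $v$.

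Every recorded fact is true by Lemma 4. A split occurs only when $z_C\ne t$, so the slab being split is nonterminal. Each iteration either decides a variable or splits a slab, and hence the algorithm terminates.

We do not minimize (5) afresh in each iteration. The clusters form a tree of degree at most three. Applying rounds to the shape of this tree gives a binary hierarchy of merges with height $O(\log 2m)$. Each node of the hierarchy shares at most $s$ variables with the rest.

For each assignment of these shared variables, a node stores the minimum of its part of (5). Ties are broken by minimizing the number of its pairs $(C,v)$ with $v\in\partial C\cap A$. For the chosen assignment, the node also stores such a pair with least $z_C$, if one exists. Leaf tables ignore the assignment of variables outside $U$, using their known states instead. They are zero for clusters whose boundary misses $U$.

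Each table is computed from its two children in constant time. Every minimizer of $F$ contains the smallest one, so the tie-breaking selects that set, and the root supplies the pair needed in Step 1. A maximum of $z_C$ kept in the same hierarchy supplies the pair for Step 2. Changing one leaf costs $O(\log 2m)$.

Let $\deg(U)$ be the number of pairs $(C,v)$ with $v\in\partial C\cap U$ at the start of a call. All leaves are zero between calls. Given $U$, the cost of locating the slabs, loading the leaves, and updating them as variables are decided is

$$O(\deg(U)\,h\log 2m). \tag{6}$$

Each split adds $O(\log 2m)$ to this, besides the cost in Lemma 3.

### 3.3 Locating the Boundary Values

We can decide all variables at any $sm$ thresholds by bisection. Sort the thresholds and run Algorithm 2 at the middle one. Then recurse on the lower thresholds with the variables at or below it, and on the upper thresholds with the others. Variables not passed to a call are already decided at its threshold.

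Each variable takes part in $O(\log 2m)$ calls, and there are at most $sm$ pairs $(C,v)$. By (6), such a batch costs $O(mh(\log 2m)^2)$ apart from splits.

For each pair $(C,v)$ with $v\in\partial C$, keep a pointer into the slab tree of $C$, starting at the root. Repeat the following two steps $h$ times.

1. Decide all variables at the test points of the nonterminal slabs that hold pointers.
2. Move each such pointer to the right child if $\hat\beta_v>z_\sigma$, and to the left child otherwise. If $\sigma$ has not yet been split, first split it on behalf of $v$.

At the end every pointer is at a terminal slab. A cluster may by then have been queried at many thresholds, but few of its slabs have been prepared.

**Lemma 5.** *Over the whole computation, at most $(d+1)^s$ slabs of depth $d$ are prepared in each cluster. The total cost of preparing slabs of $C$ is $O(\kappa^{s+2}|C|)$.*

*Proof.* When $\sigma$ is split on behalf of $v$, the variable $v$ is decided at $z_\sigma$. If $\hat\beta_v>z_\sigma$, we *strike* $v$ from the left child and its descendants. Otherwise we strike it from the right child and its descendants. A variable struck from a slab is decided at every point of that slab.

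No slab is split on behalf of a variable already struck from it. In Algorithm 2, this is because $v$ is undecided at the point $t\in\sigma_C$. In the pointer descent, it is because the pointer of $v$ always avoids a child from which $v$ is struck.

Each split thus has one child that loses a new variable of $\partial C$ and one child that loses none. A path from the root enters a child of the first kind at most $s$ times. The number of prepared slabs at depth $d$ is therefore at most $\sum_{j\le s}\binom dj\le(d+1)^s$. By Lemma 3, their total cost is of order

$$\kappa|C|\sum_{d\ge0}(d+1)^s\min\{1,2^\kappa\theta^d\}=O(\kappa^{s+2}|C|).\qquad∎$$

It remains to find the exact values. For each cluster with nonempty boundary, call the at most $s$ terminal slabs holding its pointers *selected*. Define $\pi_C(z)=z$ on these slabs. On each maximal interval outside them, let $\pi_C$ be constant and equal to an endpoint of that interval lying in the interior of $\Omega$. Such an endpoint is an earlier test point, so its table has been stored.

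The map $\pi_C$ is nondecreasing. Hence $\phi_C(\pi_C(z),A)$ satisfies (2), and it is an explicit factor with $O(1)$ knots.

Let $M'$ be a second formal constant, larger than every multiple of $M$. For each pair $(C,v)$ whose selected slab has endpoints $a<b$, add to this factor the term

$$M'\big(1\{z\ge b\}-1\{z<a\}\big)\,1\{v\in A\}.$$

This term is itself a factor. It forces $v\in A$ for $z<a$ and $v\notin A$ for $z\ge b$. The true level sets satisfy these requirements, by the way the pointers moved.

Fix $z$ and consider the sets that satisfy all the requirements. If $z$ lies in a selected slab of $C$, the table of $C$ is unchanged. Otherwise every variable in $\partial C$ is forced, so the old and new tables are both constant on these sets. The old and new sums therefore differ by a constant on a family containing the true level set, and they have the same smallest minimizer. Lemma 2 solves the new system in $O(m\log 2m)$ operations.

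We now add the costs. Preparing slabs takes $O(\kappa^{s+2}T)$ operations. There are $O(mh^{s+1})$ splits and $h$ batches, so all remaining work is

$$O\big(mh^{s+1}(\log 2m)^2\big)=O\big(\kappa^{s+1}m(\log 2T)^{s+3}\big).$$

If $T\le m^2$, then $\log 2T=O(\log 2m)$. Otherwise $m(\log 2T)^{s+3}=O(T)$. This proves Proposition 1. ∎

## 4. RUNNING TIME

This section proves Theorem 2. Put $q=6(s+3)$, and note that $(7/8)^6<1/2$.

Given a tree with $T$ nodes, apply $\lceil q\log\log T\rceil$ rounds to its shape alone, without touching the factors. This takes $O(T)$ operations, because the sizes decrease geometrically. It produces clusters of at most $2(\log T)^q$ nodes, and their number satisfies $m(\log 2m)^{s+3}=O(T)$. We call this the *standard partition*. Let $T_0$ be a sufficiently large constant.

**Algorithm 3** The complete algorithm.

1. Build the factor tree for (1).
2. Perform $j_0=12\lceil\log(2+\log^*N)\rceil$ rounds in full, storing the points $b_A$.
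3. Solve the remaining tree recursively, as follows.
   * If it has at most $T_0$ nodes, use Lemma 2.
   * Otherwise, form the standard partition and find the boundary values by Proposition 1. Substitute them, and solve each cluster separately.
4. Recover the variables eliminated in Line 2 from (4).

After substitution, different clusters share no variables, and each is again a factor tree. Correctness follows from Lemma 1, Theorem 1, and Proposition 1.

Substitution does not copy arrays. A factor keeps its array from Line 2, together with its substituted values and their ranks in that array. There are at most $s$ such values over the whole recursion. Each adds at most one knot and costs one binary search, and access by rank still takes constant time.

Line 2 costs $O(Nj_0)$ by Lemma 2. It leaves $O(N/(2+\log^*N)^2)$ nodes, each with $O(2^{j_0})$ knots. We may therefore use $\kappa=j_0+O(1)$ throughout Line 3.

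For large $T$, two applications of $T\mapsto2(\log T)^q$ give a value below $\log T$. The recursion thus has depth $O(\log^*N)$. The trees at any one depth are disjoint, so all applications of Proposition 1 together cost

$$O\!\left(\frac{N\,\kappa^{s+2}\log^*N}{(2+\log^*N)^2}\right)=O(N).$$

The trees at the bottom of the recursion have bounded size and $O(N)$ knots in total. Solving them costs $O(N)$, as do Lines 1 and 4. The total is $O(Nj_0)=O(N\log\log^*N)$, which is the first bound.

For the second bound, omit Line 2, so that $\kappa=O(1)$. Form each standard partition on the bag nodes only, and put each path of loss terms in the cluster of its bag. Pieces with at most $T_0$ bag nodes are left as they are. By Proposition 1, each level costs $O(N)$. After $i$ levels, every piece has $n'=O((\log^{(i)}n)^q)$ bag nodes.

In each piece, now make every bag node a cluster and every path of loss terms a cluster. There are $O(n')$ clusters, and all remaining variables are boundary variables. If the piece has $T'$ nodes, Proposition 1 solves it in

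$$O\big(T'+n'(\log 2n')^{s+3}\big)=O\big(T'+n'\log^{(i)}n\big)$$

operations. Summing over the pieces gives $O(N+n\log^{(i)}n)$. ∎

Table 1 compares the first bound with earlier ones.

**Table 1.** Worst-case operation counts for exact solution.

| Graph | Loss | Bound | Source |
|---|---|---|---|
| Chain | Quadratic; certain exponential families | $O(N)$ | Johnson (2013) |
| Chain | Piecewise linear | $O(N\log\log N)$ | Kolmogorov et al. (2016) |
| Tree | Piecewise quadratic | $O(N\log N)$ | Kolmogorov et al. (2016) |
| Fixed treewidth | All of the above, under (a)–(c) | $O(N\log\log^*N)$ | Theorem 2 |

## 5. CONCLUSIONS

The clamping recursion for the FLSA extends from chains to graphs of fixed treewidth, and from smooth to piecewise losses, at the cost of a factor $\log\log^*N$. The cost is linear when the average number of terms per vertex is at least $\log^{(i)}n$ for some fixed $i$.

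We have not proved an $O(N)$ bound in general, and Johnson's algorithm remains faster on the problems it covers. The only superlinear step of Algorithm 3 is Line 2, which shrinks the tree enough to pay for the $\log^*N$ levels of recursion. Whether that step can be avoided is a natural next question.

Our bounds count real operations, and their constants grow rapidly with the treewidth. We have not implemented the method. At practical sizes we expect the simpler algorithm of Lemma 2 to be preferable.

## APPENDIX

*Proof of Lemma 1.* The functions (3) satisfy (2), because $e_k'$ is nondecreasing and cut functions are submodular. Sums preserve (2).

Suppose that $A$ minimizes $\mathcal E(z,\cdot)$ and $A'$ minimizes $\mathcal E(z',\cdot)$, with $z\le z'$. By (2), $A\cap A'$ also minimizes $\mathcal E(z',\cdot)$. Taking $z=z'$ shows that a smallest minimizer exists. Taking $z<z'$ shows that $A(z')\subseteq A(z)$.

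If $v\in A(z)$, every set omitting $v$ has a strictly larger value than $A(z)$. By right-continuity, these finitely many inequalities persist slightly to the right of $z$. Hence $v\in A(z)$ exactly when $z<\hat\beta_v$.

Next consider the factors (3). Their minimizing sets have no term in $M$, since the empty set has none, so we may read $M$ as $+\infty$. Let $\beta^*$ be the least minimizer of (1), and fix an interior point $z_0$. Let $J\subseteq\Omega$ be a compact interval containing $z_0$ and all coordinates of $\beta^*$. For $\beta\in J^V$, criterion (1) minus its value at the constant vector $z_0$ equals

$$\int_J\Big[\mathcal E\big(z,\{v:\beta_v>z\}\big)-1\{z<z_0\}\,\mathcal E(z,V)\Big]\,dz.$$

Let $\tilde\beta$ be $\hat\beta$ clamped to $J$. It minimizes the integrand at every interior point of $J$. It is therefore a minimizer of (1), and $\tilde\beta\ge\beta^*$.

Since $\beta^*$ attains the same finite value, its level sets minimize $\mathcal E(z,\cdot)$ for almost every $z\in J$. They then contain $A(z)$, so $\beta^*\ge\tilde\beta$. As this holds for every such $J$, we have $\hat\beta=\beta^*$.

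It remains to check the three operations. Addition leaves $\mathcal E$ unchanged.

For elimination, choose optimal states of the eliminated variable in the two terms on the right of (2), and use their union and intersection on the left. This gives (2) for the new table, whose piecewise form is shown in the next proof. The new minimizers are the projections of the old ones, so the smallest minimizer is preserved.

For substitution, the fixed part of the set at $z$ contains the fixed part at $z'\ge z$. Their union and intersection are thus the fixed parts at $z$ and $z'$, which gives (2). The entries stay right-continuous and gain at most the knot $\hat\beta_u$. The restricted family of sets contains $A(z)$, so the smallest minimizer is again preserved. ∎

*Proof of Theorem 1.* Put $d_A(z)=\phi(z,A\cup\{u\})-\phi(z,A)$. For $A'\subseteq A$ and $z\le z'$, applying (2) to $A$ and $A'\cup\{u\}$ gives $d_A(z)\le d_{A'}(z')$. Thus $d_A$ is nondecreasing, and $b_{A'}\le b_A$.

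By right-continuity, $d_A(z)<0$ exactly when $z<b_A$. After elimination, the entry for $A$ is $\phi(z,A\cup\{u\})$ for $z<b_A$ and $\phi(z,A)$ for $z\ge b_A$. This proves the claim about knots.

The smallest minimizer $A(z)$ contains $u$ exactly when including $u$ strictly lowers the value, that is, when $z<b_{A(z)\cap S}$. Since $b_A$ increases with $A$, this holds exactly when some $A\subseteq S$ has $z<b_A$ and $\hat\beta_v>z$ for all $v\in A$. This is Equation (4). ∎

## REFERENCES

Berendsohn, B. A., and Sokołowski, M. (2026), "Fast Decremental Tree Sums in Forests," arXiv:2605.06555.

Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., and Tarjan, R. E. (1973), "Time Bounds for Selection," *Journal of Computer and System Sciences*, 7, 448–461.

Bodlaender, H. L. (1996), "A Linear-Time Algorithm for Finding Tree-Decompositions of Small Treewidth," *SIAM Journal on Computing*, 25, 1305–1317.

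Chambolle, A. (2005), "Total Variation Minimization and a Class of Binary MRF Models," in *Energy Minimization Methods in Computer Vision and Pattern Recognition*, pp. 136–152.

Davies, P. L., and Kovac, A. (2001), "Local Extremes, Runs, Strings and Multiresolution," *The Annals of Statistics*, 29, 1–65.

Fernández-Baca, D., and Slutzki, G. (1997), "Optimal Parametric Search on Graphs of Bounded Tree-Width," *Journal of Algorithms*, 22, 212–240.

Frederickson, G. N., and Johnson, D. B. (1982), "The Complexity of Selection and Ranking in X + Y and Matrices With Sorted Columns," *Journal of Computer and System Sciences*, 24, 197–208.

Friedman, J., Hastie, T., Höfling, H., and Tibshirani, R. (2007), "Pathwise Coordinate Optimization," *Annals of Applied Statistics*, 1, 302–332.

Hochbaum, D. S. (2001), "An Efficient Algorithm for Image Segmentation, Markov Random Fields and Related Problems," *Journal of the ACM*, 48, 686–701.

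Johnson, N. A. (2013), "A Dynamic Programming Algorithm for the Fused Lasso and $L_0$-Segmentation," *Journal of Computational and Graphical Statistics*, 22, 246–260.

Kolmogorov, V., Pock, T., and Rolínek, M. (2016), "Total Variation on a Tree," *SIAM Journal on Imaging Sciences*, 9, 605–636.

Kuthe, E., and Rahmann, S. (2020), "Engineering Fused Lasso Solvers on Trees," in *18th International Symposium on Experimental Algorithms*.

Megiddo, N. (1983), "Linear-Time Algorithms for Linear Programming in $R^3$ and Related Problems," *SIAM Journal on Computing*, 12, 759–776.

Pardalos, P. M., and Xue, G. (1999), "Algorithms for a Class of Isotonic Regression Problems," *Algorithmica*, 23, 211–222.

Stout, Q. F. (2013), "Isotonic Regression via Partitioning," *Algorithmica*, 66, 93–112.

Topkis, D. M. (1978), "Minimizing a Submodular Function on a Lattice," *Operations Research*, 26, 305–321.
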